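# Orthogonal Matching Pursuit under a Lower Isometry Bound, with Application to Weibull Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** - Let $A$ have unit columns and satisfy $\|Ah\|_2\ge\lambda\|h\|_2$ for all $(N+k)$-sparse $h$. We prove that if $N\ge 4k/\lambda^2$, then $N$ steps of orthogonal matching pursuit fit every data vector at least as well as the best $k$ columns do. No upper isometry bound is assumed, and the constant 4 cannot be lowered. Stable recovery follows for matrices with bounded columns and the robust null space property of sufficiently large order. For Weibull matrices with exponent $r\ge1$, the optimal $O(k\ln(en/k))$ measurements suffice when $k\ge\ln^{2/r-1}(en/k)$. They suffice for every $k$ if the residual is measured in a smoothed $l_1$ norm. The method also removes the logarithm from Temlyakov's bound for greedy trigonometric approximation in $L_p$, $2\le p<\infty$.

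**Index Terms** - Compressed sensing, orthogonal matching pursuit, best subset selection, robust null space property, Weibull random variable

## 1. Introduction

Compressed sensing aims to reconstruct $x^0\in\mathbb R^n$ from a few measurements
$$y=Ax^0+\zeta,$$
where $A\in\mathbb R^{m\times n}$ has nonzero columns $a_1,\dots,a_n$ and $\zeta$ is noise. A vector is $k$-sparse if it has at most $k$ nonzero entries. We write $x_S$ for the restriction of $x$ to a set $S$, write $x_{[k]}$ for its restriction to $k$ entries of largest modulus, and put $\sigma_k(x)=\|x-x_{[k]}\|_1$. The standard goal is a reconstruction $x^*$ with
$$\|x^*-x^0\|_2\le C\varepsilon+C\frac{\sigma_k(x^0)}{\sqrt k}\quad\text{whenever }\|\zeta\|_2\le\varepsilon. \tag{1.1}$$
The optimal number of measurements for (1.1) has order $kL$, where $L=\ln(en/k)$.

Lai and Yin [11] proved (1.1) for the augmented $l_1$ model under the restricted isometry property. Li and Zhang [13] obtained it for Weibull matrices with exponent $r\ge1$. These have entries $\xi_{ij}/\sqrt m$, where the $\xi_{ij}$ are independent and symmetric, with
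$$\Pr(|\xi_{ij}|\ge t)=\exp\Big(-\big(\sqrt{\Gamma(1+2/r)}\,t\big)^r\Big),\qquad t\ge0.$$
Such matrices can violate the upper restricted isometry bound when $m$ has order $kL$ [1]. Following Foucart [9], Li and Zhang used instead the robust null space property of order $s$,
$$\|h_{[s]}\|_2\le\beta_1\|Ah\|_2+\beta_2\frac{\sigma_s(h)}{\sqrt s}\quad\text{for all }h\in\mathbb R^n. \tag{1.2}$$
It is now known that $l_1$ minimization needs only a lower isometry bound and bounded columns [12]; see also [8]. A modified thresholding algorithm also handles subexponential entries [10]. We ask whether the classical greedy algorithm can do without the upper bound as well.

Let $Q$ be a differentiable loss on $\mathbb R^n$, and let $w_j>0$ satisfy
$$Q(z+\tau e_j)\le Q(z)+\tau\,\partial_jQ(z)+w_j^2\tau^2\quad\text{for all }z,\tau,j. \tag{1.3}$$
The greedy algorithm starts from $T_0=\emptyset$ and $z^0=0$. It forms $T_{t+1}$ by adding to $T_t$ an index that maximizes $|\partial_jQ(z^t)|/w_j$. Then $z^{t+1}$ is a minimizer of $Q$ among vectors supported on $T_{t+1}$, which we assume to exist. If the gradient vanishes, all later iterates equal the current one.

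For $Q(z)=\|y-Az\|_2^2$ this is orthogonal matching pursuit (OMP). Its normalized form has $w_j=\|a_j\|_2$, and its unnormalized form has $w_j=\max_i\|a_i\|_2$.

To describe earlier results, take unit weights, a lower isometry bound $\lambda$, and $\kappa=\lambda^{-2}$. The analyses in [15,16,6] use $O(\kappa k\ln(1/\epsilon))$ greedy steps to reduce the initial gap to the best $k$-sparse loss by a factor $\epsilon$. T. Zhang [20] reaches the best $k$-sparse residual up to a constant factor in $O(\kappa k\ln(2\kappa\rho_k))$ steps, where $\rho_k$ is the largest $k$-sparse eigenvalue of $A^TA$. Related results are in [4,19] and the survey [5]. For Laplace matrices ($r=1$) with $O(kL)$ rows, $\rho_k$ is unbounded as $n/k\to\infty$. Axiotis and Sviridenko [2] obtained sparsity $O(\kappa k)$, with arbitrarily small additive error in the loss, by designing a different algorithm. Lower bounds of order $\kappa k$ for OMP appear in [17,2].

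We show that the original algorithm needs no logarithmic factor and incurs no error in the loss.

**Theorem 1.1.** Let $Q$ satisfy (1.3), let $\lambda>0$, and let $x$ be supported on a nonempty set $S$. Suppose that
$$Q(x)\ge Q(z)+\langle\nabla Q(z),x-z\rangle+\lambda^2\|x-z\|_2^2\quad\text{for all $N$-sparse }z.$$
If $N\ge4\lambda^{-2}\sum_{j\in S}w_j^2$, then $Q(z^N)\le Q(x)$.

In particular, let $A$ have unit columns and satisfy $\|Ah\|_2\ge\lambda\|h\|_2$ for all $(N+k)$-sparse $h$, where $N\ge4k/\lambda^2$. Then for every $y$, OMP satisfies
$$\|y-Az^N\|_2\le\min_{\|x\|_0\le k}\|y-Ax\|_2. \tag{1.4}$$

**Theorem 1.2.** The constant 4 is optimal, even without noise. For every $C<4$ there exist $k$, $\lambda>0$, $N\ge Ck/\lambda^2$, a matrix $A$ and a $k$-sparse $x$ with the following properties. The matrix has unit columns and satisfies $\|Ah\|_2\ge\lambda\|h\|_2$ for all $h$. OMP applied to $y=Ax$ has a nonzero residual after $N$ steps, however ties are broken.

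**Theorem 1.3.** Suppose that $\|a_j\|_2\le w$ for all $j$, and that (1.2) holds with $s=N+2k\le n$, where $N=\lceil16\beta_1^2w^2k\rceil$. Then for all $x^0$ and $\zeta$, both forms of OMP satisfy
$$\|z^N-x^0\|_2\le2\beta_1\|\zeta\|_2+2(1+\beta_2)\frac{\sigma_k(x^0)}{\sqrt k}.$$

The residual $v^t=y-Az^t$ can also be measured in another norm $\|\cdot\|$ that is differentiable away from zero. Let $F_v$ be its derivative at $v$, and put $\mu_t=\sup_j|F_{v^t}(a_j)|$. The *Chebyshev greedy algorithm* with parameter $\gamma\in(0,1]$ selects an index with $|F_{v^t}(a_j)|\ge\gamma\mu_t$, and then minimizes $\|y-Az\|$ over the selected coordinates [19]. It stops if $v^t=0$ or $\mu_t=0$.

We use the smoothed $l_1$ norm $\|v\|_*$, defined for $v\ne0$ by
$$\frac1m\sum_{i=1}^m\sqrt{1+\frac{m v_i^2}{\|v\|_*^2}}=2. \tag{1.5}$$

**Theorem 1.4.** Let $A$ be a Weibull matrix with exponent $1\le r<\infty$, and let $1\le k\le m\le n$. The constants below depend only on $r$.

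(i) Let $m\ge C(kL+\sqrt k\,L^{1/r+1/2})$ and $N=\lceil C_1k(1+L^{2/r}/m)\rceil$. With probability at least $1-3e^{-\sqrt m}$, for both forms of OMP, $x^*=z^N$ satisfies (1.1) for all $x^0$ and $\zeta$.

(ii) Let $r<2$ and $\ln n\le m\le c(\ln n)^{1/r+1/2}$. With probability tending to one as $n\to\infty$, there is a 2-sparse vector that normalized OMP does not recover from exact data in any number of steps.

(iii) Let $m\ge CkL$ and $N=\lceil C_2k\rceil$. With probability at least $1-3e^{-\sqrt m}$, the Chebyshev greedy algorithm for $\|\cdot\|_*$ with $\gamma=1$ satisfies, for all $x^0$ and $\zeta$,
$$\|z^N-x^0\|_2+\frac{\|z^N-x^0\|_1}{\sqrt k}\le C\frac{\|\zeta\|_1}{\sqrt m}+C\frac{\sigma_k(x^0)}{\sqrt k}.$$

Part (i) gives $O(kL)$ measurements and $O(k)$ steps whenever $k\ge L^{2/r-1}$. Part (iii) gives, for every $k$, error bounds of both types in [13], with a weaker probability estimate. Unlike the augmented $l_1$ model, these algorithms require no bound on $\|x^0\|_\infty$ or on the noise.

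**Theorem 1.5.** Let $2\le p<\infty$. Let $\{a_j\}$ be an orthogonal system of real functions on a probability space, with $\|a_j\|_{L_p}=1$ and $\|a_j\|_{L_2}\ge\lambda>0$. Write $Ax=\sum_jx_ja_j$. If $N\ge200(p-1)k/(\gamma\lambda)^2$, then for every $y\in L_p$ the Chebyshev greedy algorithm in $L_p$ satisfies
$$\|y-Az^N\|_{L_p}\le2\inf_{\|x\|_0\le k}\|y-Ax\|_{L_p}.$$

For the real trigonometric system one can take $\lambda=2^{-1/2}$. Temlyakov [19] proved an inequality of this type with $O(k\ln(k+1))$ steps. Whether $O(k)$ steps suffice is Open Problem 7.1 of [18], and Theorem 1.5 answers it for $2\le p<\infty$.

**Remark 1.6.** The proofs of Theorems 1.1 and 1.3 also apply to forward regression, which selects the index giving the smallest next loss. Theorem 1.4(ii) shows that the power of $L$ in part (i) is sharp for normalized OMP when $r<2$ and $k\ge2$ is fixed. We do not determine whether the factor $\sqrt k$ is necessary.

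## 2. Augmented Potential and Robust Null Space Property

The upper bounds come from following one ratio. Its numerator is the squared $l_1$ norm of the unselected part of $x$. Its denominator is the excess loss, augmented by the squared $l_2$ norm of that part. With a fixed numerator and no augmentation, this is the classical argument of [7,3]. The augmentation limits how far the ratio can fall when an index of $S$ is selected.

**Lemma 2.1.** Let $S\supseteq S_0\supseteq\dots\supseteq S_N$ be finite sets, with $N\ge1$. Let $w_j,\lambda,\theta,\Delta_0,\dots,\Delta_N$ be positive, let $\sigma\ge0$, and let $x$ be a real vector. Put
$$\ell_t=\sigma+\sum_{j\in S_t}w_j|x_j|,\qquad\Phi_t=\Delta_t+\lambda^2\|x_{S_t}\|_2^2.$$
If $\ell_t^2(\Delta_t-\Delta_{t+1})\ge\theta\Phi_t^2$ for all $t<N$, then
$$\theta N<\frac{\sigma^2}{\Delta_N}+\frac1{\lambda^2}\sum_{j\in S}w_j^2. \tag{2.1}$$

**Proof.** For $u\ge0$, $\Delta>0$ and $J\subseteq S$, the Cauchy–Schwarz inequality gives
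$$\frac{\big(u+\sum_{j\in J}w_j|x_j|\big)^2}{\Delta+\lambda^2\|x_J\|_2^2}\le\frac{u^2}\Delta+\frac1{\lambda^2}\sum_{j\in J}w_j^2. \tag{2.2}$$
Let $\Phi_t'=\Delta_{t+1}+\lambda^2\|x_{S_t}\|_2^2$. The hypothesis implies $0<\Phi_t'<\Phi_t$ and
$$\frac{\ell_t^2}{\Phi_t'}-\frac{\ell_t^2}{\Phi_t}=\frac{\ell_t^2(\Delta_t-\Delta_{t+1})}{\Phi_t\Phi_t'}>\theta.$$
Applying (2.2) with $u=\ell_{t+1}$, $\Delta=\Phi_{t+1}$ and $J=S_t\setminus S_{t+1}$, we get
$$\frac{\ell_t^2}{\Phi_t}+\theta<\frac{\ell_{t+1}^2}{\Phi_{t+1}}+\frac1{\lambda^2}\sum_{j\in S_t\setminus S_{t+1}}w_j^2.$$
Sum over $t<N$, and bound $\ell_N^2/\Phi_N$ by (2.2) with $u=\sigma$, $\Delta=\Delta_N$ and $J=S_N$. ∎

**Proposition 2.2.** Let $Q$ satisfy (1.3). Let $x\in\mathbb R^n$ and $S$ be arbitrary, and put $\sigma=\sum_{j\notin S}w_j|x_j|$. Let $N\ge1$, $\lambda>0$ and $b\ge0$, and suppose that for $t<N$,
$$Q(x)-Q(z^t)-\langle\nabla Q(z^t),x-z^t\rangle\ge\lambda^2\|x_{S\setminus T_t}\|_2^2-b^2. \tag{2.3}$$
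Put $\Delta_t=Q(z^t)-Q(x)-b^2$. Then either $\Delta_N\le0$, or (2.1) holds with $\theta=1/4$.

**Proof.** Assume $\Delta_N>0$. The loss is nonincreasing, so $\Delta_t>0$ for all $t\le N$. Use the notation of Lemma 2.1 with $S_t=S\setminus T_t$, and let $g_t=\max_j|\partial_jQ(z^t)|/w_j$. The gradient at $z^t$ vanishes on $T_t$. Hence (2.3) gives
$$\Phi_t\le\langle\nabla Q(z^t),z^t-x\rangle=-\sum_{j\notin T_t}x_j\,\partial_jQ(z^t)\le g_t\ell_t.$$
Minimizing (1.3) over $\tau$ for the selected index gives $\Delta_t-\Delta_{t+1}\ge g_t^2/4$. Thus Lemma 2.1 applies with $\theta=1/4$. ∎

**Proposition 2.3.** Run the Chebyshev greedy algorithm on $y=Ax+\zeta$, where $x$ has finite support. Let $|S|=k$, $\sigma=\|x_{S^c}\|_1$, $\lambda,D>0$ and $b\ge0$. Suppose that for $t<N$:

(a) $\lambda\|x_{S\setminus T_t}\|_2\le\|A(x-z^t)\|+b$;

(b) $\|v^{t+1}\|^2\le(1-\mu_t^2/D)\|v^t\|^2$ whenever $v^t\ne0$ and $\mu_t\ge\lambda/(6\sqrt k)$.

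If $N\ge200Dk/\lambda^2$, then
$$\|v^N\|\le\max\{2\|\zeta\|,\ 2b,\ \lambda\sigma/\sqrt k\}.$$

**Proof.** Suppose not. Then $R_t=\|v^t\|$ exceeds this maximum for all $t\le N$. Use Lemma 2.1 with $w_j=1$, $S_t=S\setminus T_t$ and $\Delta_t=R_t^2$.

The functional $F_{v^t}$ has norm one, takes the value $R_t$ at $v^t$, and vanishes on the selected columns. Therefore
$$R_t/2\le R_t-\|\zeta\|\le F_{v^t}(A(x-z^t))\le\mu_t\ell_t.$$
By (a), $\lambda\|x_{S_t}\|_2\le2R_t$. It follows that $\Phi_t\le5R_t^2$ and $\ell_t\le3\sqrt kR_t/\lambda$. Hence $\mu_t\ge\lambda/(6\sqrt k)$, and (b) yields
$$\ell_t^2(\Delta_t-\Delta_{t+1})\ge\frac{R_t^4}{4D}\ge\frac{\Phi_t^2}{100D}.$$
Now (2.1) gives $N/(100D)<2k/\lambda^2$, a contradiction. ∎

The robust null space property enters through the next lemma.

**Lemma 2.4.** Suppose that (1.2) holds with $s=N+2k$ and with some norm $\|Ah\|$ in place of $\|Ah\|_2$. Let $S$ index the $k$ largest entries of $x^0$ in modulus. Let $z$ be supported on a set $T$ with $|T|\le N$, and put $h=x^0-z$. Then
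$$\|x^0_{S\setminus T}\|_2\le\beta_1\|Ah\|+\beta_2\frac{\sigma_k(x^0)}{\sqrt k}, \tag{2.4}$$
$$\|h\|_2\le\beta_1\|Ah\|+(1+\beta_2)\frac{\sigma_k(x^0)}{\sqrt k}, \tag{2.5}$$
and $\|h\|_1\le\sqrt s\,\|h\|_2+\sigma_k(x^0)$.

**Proof.** Let $U\supseteq S$ consist of $T$ and the indices of the $2k$ largest entries of $x^0$. Then $|U|\le s$, so
$$\|x^0_{S\setminus T}\|_2\le\|h_U\|_2\le\|h_{[s]}\|_2,\qquad\sigma_s(h)\le\|h_{U^c}\|_1\le\sigma_k(x^0).$$
This proves (2.4) and the $l_1$ bound. Also $\|h_{U^c}\|_\infty\le\sigma_k(x^0)/k$, so $\|h_{U^c}\|_2\le\sigma_k(x^0)/\sqrt k$. This proves (2.5). ∎

For Weibull matrices we use Foucart's theorem and one elementary tail bound.

**Lemma 2.5** [9]. For $r\ge1$ there are constants $\beta_1\ge1$ and $\beta_2,C,c>0$ with the following property. If $s\le n$ and $m\ge Cs\ln(en/s)$, then with probability at least $1-Ce^{-cm}$ a Weibull matrix with exponent $r$ satisfies
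$$\|h_{[s]}\|_2\le\beta_1\frac{\|Ah\|_1}{\sqrt m}+\beta_2\frac{\sigma_s(h)}{\sqrt s}\quad\text{for all }h\in\mathbb R^n. \tag{2.6}$$

In the version quoted in [13, Lemma 2.1], the last term is $\rho\|h\|_1/\sqrt s$ with $\rho<1$. The form above follows from $\|h\|_1\le\sqrt s\|h_{[s]}\|_2+\sigma_s(h)$. Note that (2.6) implies (1.2).

**Lemma 2.6.** Let $E_1,\dots,E_m$ be independent standard exponential variables. For $K\ge1$ and $u>0$,
$$\Pr\Big(\sum_{i=1}^m\min(E_i^2,KE_i)>16m+2Ku\Big)\le e^{-u}.$$

**Proof.** Let $Z=\min(E_1^2,KE_1)$. Since $e^a\le1+ae^a$ for $a\ge0$,
$$\mathbb Ee^{Z/(2K)}\le1+\frac{\mathbb E(E_1^2e^{E_1/2})}{2K}=1+\frac8K\le e^{8/K}.$$
Apply Markov's inequality to the exponential of the sum. ∎

**Proof of Theorem 1.1.** We have $\|x-z^t\|_2\ge\|x_{S\setminus T_t}\|_2$. So Proposition 2.2 applies with $b=\sigma=0$. If $Q(z^N)>Q(x)$, it gives $N<4\lambda^{-2}\sum_{j\in S}w_j^2$, contrary to the hypothesis.

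For least squares,
$$Q(x)-Q(z)-\langle\nabla Q(z),x-z\rangle=\|A(x-z)\|_2^2,$$
and (1.4) follows. ∎

**Proof of Theorem 1.2.** We construct columns with norms close to one and run normalized OMP. Rescaling the columns to unit length does not change its selections.

*Parameters.* Fix $c\in(1,2)$. For $q\in(0,1)$ and $M>0$, put
$$\nu=\frac1{1+q},\quad\delta=\frac\nu{M^2},\quad\eta=\frac{(1-\delta)(1-q)}q,\quad\chi=\frac{(1-\delta)(1-\delta-\nu)}q.$$
Take $q$ close to 1 and $M$ large, so that
$$\delta+\nu<1,\qquad c(\eta+\nu)<1-\delta. \tag{2.7}$$
Since $1-\nu=q\nu$, we have $0<\chi<\nu$. Choose an integer $k_0\ge1$ with
$$M^2q^{k_0}/(1-q)<\nu-\chi. \tag{2.8}$$
Next choose, in this order, large integers $k>k_0$, $P$, $H$ and $B$. Put $\epsilon=B^{-1/2}$ and $\omega=c\epsilon$. Constants in $O(\epsilon)$ may depend on every parameter except $B$.

*Columns.* In $\mathbb R^P$, let $p=P^{-1/2}(1,\dots,1)^T$. Let $d_1,\dots,d_P$ be the columns of
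$$\sqrt P\,pp^T+P^{-1}(I-pp^T).$$
They are linearly independent, their sum is $Pp$, and their common norm is at most $\sqrt{1+P^{-2}}$.

Adjoin orthonormal vectors $u_j$ ($1\le j\le k$) and $e_{j,s}$ ($1\le j<k$, $1\le s\le B$), all orthogonal to $\mathbb R^P$. Put $f_j=\epsilon\sum_se_{j,s}$, which is a unit vector. The columns of the matrix are the $d_s$ together with
$$b_{j,s}=e_{j,s}-M\epsilon u_j,\qquad g_i=p+\omega Mu_i+\omega\eta\sum_{l<i}(f_l-Mu_l)\quad(1\le i\le k).$$
The norms of $b_{j,s}$ and $g_i$ are $1+O(\epsilon)$.

Let $x_i=q^i$ for $i<k$, and let $x_k=q^k/(1-q)$. The data vector $y=Hd_1+\sum_ix_ig_i$ uses $k+1$ columns. Since $\eta\sum_{i>l}x_i=(1-\delta)q^l$ for $l<k$,
$$y=Hd_1+\frac q{1-q}\,p+\omega\sum_{l<k}q^l\big((1-\delta)f_l+\delta Mu_l\big)+\omega Mx_ku_k. \tag{2.9}$$

*The first $P$ steps.* The part of $y$ outside $\mathbb R^P$ has norm $O(\epsilon)$, and $g_i=p+O(\epsilon)$. For large $H$ and $B$, the first selected column is $d_1$.

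Suppose that the selected columns are $t$ of the $d_s$, including $d_1$, where $t<P$. Let $p'\ne0$ be the component of $p$ orthogonal to them. The part of the residual in $\mathbb R^P$ is $qp'/(1-q)$. By symmetry, each unselected $d_s$ satisfies
$$\frac{\langle p',d_s\rangle}{\|d_s\|_2}=\frac{P\,\langle p',p\rangle}{(P-t)\|d_s\|_2}>\langle p',p\rangle>0.$$
These inequalities do not involve $B$. So for large $B$, OMP selects all the $d_s$ first.

*The following stages.* We claim that for $j=1,\dots,k-k_0$ in turn, OMP selects $g_j$ and then all $B$ columns $b_{j,s}$.

Suppose the earlier stages have run in this way. The selected span consists of $\mathbb R^P$ and the directions $u_l,e_{l,s}$ with $l<j$. The residual $v$ is (2.9) with those components deleted. Its inner products with the unselected columns are
$$\begin{aligned}
\langle v,g_i\rangle&=\omega^2\big(\nu q^i+\chi(q^j-q^i)\big)&&(j\le i<k),\\
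\langle v,g_k\rangle&=\omega^2\big(M^2x_k+\chi(q^j-q^k)\big),\\
\langle v,b_{l,s}\rangle&=\omega^2q^l(1-\delta-\nu)/c&&(l\ge j).
\end{aligned}$$
All are positive. By $\chi<\nu$, (2.8) and $1-\nu=q\nu$, the unique largest is $\langle v,g_j\rangle=\omega^2\nu q^j$. Their ratios do not depend on $B$, so $g_j$ is selected when $B$ is large. This deletes the component $u_j$ from the residual.

From then on, selecting $b_{j,s}$ deletes only the component $e_{j,s}$. Every unselected $b_{j,s}$ has inner product $\omega^2q^j(1-\delta)/c$ with the residual, which exceeds that of every $b_{l,s}$ with $l>j$.

For $i>j$, the remaining components $e_{j,s}$ contribute between $0$ and $\omega^2\eta q^j$ to the inner product with $g_i$. The later components contribute between $0$ and $\omega^2\nu q^j$. By (2.7), for large $B$ all the $b_{j,s}$ are selected next. This proves the claim. In particular, the residual is nonzero after $N=(k-k_0)B$ steps.

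*The least singular value.* Let $W$ be the matrix with columns $d_s$ and $b_{j,s}$. Its least singular value is at least $1/P$. Since $p=P^{-1}\sum_sd_s$ and $f_l-Mu_l=\epsilon\sum_sb_{l,s}$, every combination of the columns can be written as
$$v=\sum_iz_ig_i+Wz'=\omega M\sum_iz_iu_i+W(z'+Jz),$$
where the matrix $J$ has norm at most $\sqrt{k/P}+O(\epsilon)$.

The vectors $(u_j+Mf_j)/\sqrt{1+M^2}$ for $j<k$, together with $u_k$, are orthonormal and orthogonal to the range of $W$. Hence
$$\|v\|_2\ge\omega'\|z\|_2,\qquad\omega'=\frac{\omega M}{\sqrt{1+M^2}}.$$
Moreover,
$$\|z'\|_2\le\|Jz\|_2+P\big(\|v\|_2+\omega M\|z\|_2\big)\le\big(\sqrt{k/P}+O(\epsilon)\big)\frac{\|v\|_2}{\omega'}.$$
For large $B$, all column norms are at most $1+1/P$. The least singular value $\lambda$ of the normalized matrix therefore satisfies
$$\frac{N\lambda^2}{k+1}\ge\frac{k-k_0}{k+1}\cdot\frac{c^2M^2}{1+M^2}\cdot\frac1{(1+1/P)^2\big(1+\sqrt{k/P}+O(\epsilon)\big)^2}.$$
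Taking $c$ near 2, and then $M$, $k$, $P$ and $B$ large, brings the right side arbitrarily close to 4. ∎

**Proof of Theorem 1.3.** Let $S$ be as in Lemma 2.4, and write $\bar\sigma=\sigma_k(x^0)/\sqrt k$. Squaring (2.4) gives (2.3) for $x=x^0$, with
$$\lambda^2=\frac1{2\beta_1^2},\qquad b=\frac{\beta_2\bar\sigma}{\beta_1}.$$
We have $\lambda^{-2}\sum_{j\in S}w_j^2\le N/8$ and $\sigma\le w\sigma_k(x^0)$. Proposition 2.2 yields $\Delta_N\le8\sigma^2/N\le\bar\sigma^2/(2\beta_1^2)$. Consequently,
$$\|A(x^0-z^N)\|_2\le\|\zeta\|_2+\|y-Az^N\|_2\le2\|\zeta\|_2+(1+\beta_2)\bar\sigma/\beta_1.$$
Insert this in (2.5). ∎

**Proof of Theorem 1.4.** Write $|\xi_{ij}|=\Gamma(1+2/r)^{-1/2}E_{ij}^{1/r}$, with independent standard exponential variables $E_{ij}$. Then $\xi_{ij}^2\le2E_{ij}^{2/r}$. In parts (i) and (iii), a large $C$ ensures that $m\ge\ln n$ and that the failure probability in Lemma 2.5 is at most $e^{-\sqrt m}$.

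(i) Put $u=\ln(mn)+\sqrt m$ and $K=\max(1,u^{2/r-1})$. With probability at least $1-2e^{-\sqrt m}$, every $E_{ij}$ is at most $u$ and every column obeys the bound of Lemma 2.6. On this event $\xi_{ij}^2\le2+2\min(E_{ij}^2,KE_{ij})$, so
$$\max_j\|a_j\|_2^2\le34+\frac{4Ku}m\le C'\Big(1+\frac{(\ln n)^{2/r}}m\Big).$$
If $k\le\sqrt n$, then $\ln n\le2L$. If $k>\sqrt n$, then $(\ln n)^{2/r}/m$ is bounded. We may therefore take $w^2=C''(1+L^{2/r}/m)$ in Theorem 1.3, which defines $C_1$.

The required order $s=N+2k$ satisfies
$$sL\le C'''\big(kL+kL^{1+2/r}/m\big).$$
The right side is an arbitrarily small multiple of $m$ when $C$ is large. Since $\ln(en/s)\le L$, Lemma 2.5 applies, and Theorem 1.3 gives the result.

(ii) We use two columns with large entries in the same row, an idea from Mendelson's example for basis pursuit [14]. Write $\hat a_j=a_j/\|a_j\|_2$, and choose $M=c_1(\ln n)^{1/r}$ so that $\Pr(|\xi_{11}|\ge M)=n^{-1/2}$.

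With probability tending to one, there are two indices with $\xi_{1j}\ge M$. Call the first two $j_1$ and $j_2$. The other rows are independent of this choice. So, with probability tending to one, $\sum_{i>1}\xi_{ij}^2\le4m$ for both indices. Then
$$\|\hat a_{j_1}-\hat a_{j_2}\|_2\le4\sqrt m/M. \tag{2.10}$$

We next show that, with probability tending to one,
$$\max_j|\langle\hat a_j,v\rangle|\ge c_2\sqrt{\frac{\ln n}m}\,\|v\|_2\quad\text{for all }v\in\mathbb R^m. \tag{2.11}$$
Fix a unit vector $v$. By symmetry we may assume $v_i\ge0$. Let $\tau=c_3\sqrt{\ln n}$ with $c_3\le1$, and change the law of a column $\xi=(\xi_i)$ of $\sqrt mA$ coordinate by coordinate:

- If $\tau v_i\le1$, multiply the density by $1+\tau v_i\operatorname{sign}(\xi_i)$.
- If $\tau v_i>1$, condition on $\xi_i\in[\tau v_i,\tau v_i+1]$.

The relative entropy is at most $\tau^2v_i^2$ in the first case. In the second it is at most $C'(\tau v_i)^r\le C'\tau^2v_i^2$. The total is therefore at most $C'\tau^2$, with $C'\ge1$.

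Put $c_4=\mathbb E|\xi_{11}|/2$. Under the new law, $\langle\xi,v\rangle$ has mean at least $2c_4\tau$ and variance at most 1, and $\mathbb E\|\xi\|_2^2\le m+4\tau^2\le5m$. For large $n$, the event
$$\langle\xi,v\rangle\ge c_4\tau,\qquad\|\xi\|_2\le5\sqrt m$$
thus has new probability at least $1/2$. By the data processing inequality, its original probability is at least $e^{-2C'\tau^2}/4$. For small $c_3$ this is at least $n^{-1/2}/4$.

Take a net of the unit sphere with mesh $c_4\tau/(10\sqrt m)$ and cardinality $\exp(O(\ln^3n))$. For each net point, the event fails for all $n$ columns with probability at most $e^{-\sqrt n/4}$. A union bound and approximation by the net prove (2.11).

Once one of $j_1,j_2$ has been selected, the residual $v$ is orthogonal to that column. By (2.10), its correlation with the other normalized column is at most $4\sqrt m\|v\|_2/M$. For $c<c_1c_2/4$ and $v\ne0$, this is smaller than the bound in (2.11). So OMP never selects both indices, and it recovers no vector with support $\{j_1,j_2\}$.

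(iii) Let $\varphi(a)=\sqrt{1+a^2}-1$. Formula (1.5) defines the Luxemburg norm of $\sqrt m\,v$ for this convex function. It is differentiable away from zero by the implicit function theorem. Since $|a|-1\le\varphi(a)\le|a|$,
$$\|v\|_*\le\|v\|_1/\sqrt m\le2\|v\|_*. \tag{2.12}$$
Put $\lambda=1/(2\beta_1)$, $D=320$, $N=\lceil200Dk/\lambda^2\rceil$ and $K=1000\sqrt k/\lambda$.

Apply Lemma 2.5 with $s=N+2k$. By (2.12), Lemma 2.4 holds for $\|\cdot\|_*$ with $2\beta_1$ in place of $\beta_1$. This gives condition (a) of Proposition 2.3 with $b=\lambda\beta_2\sigma_k(x^0)/\sqrt k$.

Since $\ln n\le2\sqrt kL$, a large $C$ ensures $m/K\ge\ln n+\sqrt m$. Lemma 2.6 with $u=m/K$ then shows that, with probability at least $1-e^{-\sqrt m}$,
$$\frac1m\sum_i\min(\xi_{ij}^2,K|\xi_{ij}|)\le40\quad\text{for all }j. \tag{2.13}$$

To check condition (b), let $R=\|v^t\|_*>0$ and $\mu_t\ge\lambda/(6\sqrt k)$. Define
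$$G(v)=\frac1m\sum_i\varphi(\sqrt m\,v_i/R).$$
Then $G(v^t)=1$ and $F_{v^t}=R\nabla G(v^t)/\langle\nabla G(v^t),v^t\rangle$. By convexity the denominator is at least $G(v^t)-G(0)=1$. The selected column therefore satisfies $R|\langle\nabla G(v^t),a_j\rangle|\ge\mu_t$.

Since $|\varphi'|\le1$ and $\varphi''\le1$,
$$\varphi(a+d)\le\varphi(a)+\varphi'(a)d+\min(d^2/2,\,2|d|).$$
For $\tau>0$ and the appropriate sign, (2.13) shows that $v=v^t\pm\tau Ra_j$ satisfies
$$G(v)\le1-\tau\mu_t+20\tau^2+80\tau/K\le1-\tau\mu_t/2+20\tau^2.$$
Taking $\tau=\mu_t/80$ gives $G(v)\le1-\mu_t^2/320$. The function $\varphi(a)/a^2$ decreases for $a>0$, so $G(v)\le1$ implies $\|v\|_*^2\le R^2G(v)$. As $\|v^{t+1}\|_*\le\|v\|_*$, condition (b) follows.

Proposition 2.3 now gives
$$\|A(x^0-z^N)\|_*\le3\|\zeta\|_*+\lambda(1+2\beta_2)\frac{\sigma_k(x^0)}{\sqrt k}.$$
Lemma 2.4 and (2.12) yield both error bounds, because $s=O(k)$. ∎

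**Proof of Theorem 1.5.** By Hölder's inequality, the second derivative of $\tau\mapsto\|v-\tau a_j\|_{L_p}^2$ is at most $2(p-1)$. Hence, for $v\ne0$,
$$\|v-\tau a_j\|_{L_p}^2\le\|v\|_{L_p}^2-2\tau\|v\|_{L_p}F_v(a_j)+(p-1)\tau^2.$$
Minimizing over $\tau$ gives condition (b) of Proposition 2.3 with $D=(p-1)/\gamma^2$.

For finitely supported $h$, orthogonality gives $\|Ah\|_{L_p}\ge\|Ah\|_{L_2}\ge\lambda\|h\|_2$. So condition (a) holds for every $k$-sparse $x$, with $b=\sigma=0$. The proposition yields $\|y-Az^N\|_{L_p}\le2\|y-Ax\|_{L_p}$. Take the infimum over $x$. ∎

## References

[1] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling," *Constructive Approximation*, 34(1):61–88, 2011.

[2] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *Journal of Machine Learning Research*, 22, 2021.

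[3] A. Barron, A. Cohen, W. Dahmen, and R. DeVore, "Approximation and learning by greedy algorithms," *Annals of Statistics*, 36(1):64–94, 2008.

[4] A. Cohen, W. Dahmen, and R. DeVore, "Orthogonal matching pursuit under the restricted isometry property," *Constructive Approximation*, 45:113–127, 2017.

[5] F. Dai and V. Temlyakov, "A survey on sampling recovery," arXiv:2601.08787, 2026.

[6] A. Das and D. Kempe, "Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection," *International Conference on Machine Learning*, 2011.

[7] R. DeVore and V. Temlyakov, "Some remarks on greedy algorithms," *Advances in Computational Mathematics*, 5:173–187, 1996.

[8] S. Dirksen, G. Lecué, and H. Rauhut, "On the gap between RIP-properties and sparse recovery conditions," arXiv:1504.05073, 2015.

[9] S. Foucart, "Stability and robustness of $l_1$-minimizations with Weibull matrices and redundant dictionaries," *Linear Algebra and its Applications*, 441:4–21, 2014.

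[10] S. Foucart and G. Lecué, "An IHT algorithm for sparse recovery from subexponential measurements," *IEEE Signal Processing Letters*, 24(9):1280–1283, 2017.

[11] M. Lai and W. Yin, "Augmented $l_1$ and nuclear-norm models with a globally linearly convergent algorithm," *SIAM Journal on Imaging Sciences*, 6(2):1059–1091, 2013.

[12] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *Journal of the European Mathematical Society*, 19(3):881–904, 2017.

[13] T. Li and Q. Zhang, "Augmented $l_1$ minimization with Weibull matrix."

[14] S. Mendelson, "Column normalization of a random measurement matrix," arXiv:1702.06278, 2017.

[15] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM Journal on Computing*, 24(2):227–234, 1995.

[16] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

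[17] R. Somani, C. Gupta, P. Jain, and P. Netrapalli, "Support recovery for orthogonal matching pursuit: upper and lower bounds," *Advances in Neural Information Processing Systems*, 2018.

[18] V. Temlyakov, "Nonlinear methods of approximation," *Foundations of Computational Mathematics*, 3:33–107, 2003.

[19] V. Temlyakov, "Sparse approximation and recovery by greedy algorithms in Banach spaces," *Forum of Mathematics, Sigma*, 2:e12, 2014.

[20] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Transactions on Information Theory*, 57(9):6215–6221, 2011.
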